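# A Long-Step Interior Point Algorithm with Logarithmic Iteration Complexity for a Class of Random Non-sufficient Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear complementarity problems with $M=I+Z$ and $\mathbf q=-M\mathbf e+\mathbf e$, where $Z$ has independent Gaussian entries with mean zero and variance $\sigma^2/n$. For $\sigma>1$, with high probability $M$ is not even a $\mathcal P_0$-matrix, so no complexity bound based on the handicap applies. We prove that for every fixed $\sigma<\sqrt2$, a greedy Ai–Zhang type algorithm with inexact Newton directions finds an $\varepsilon$-optimal solution in $O(\log(n/\varepsilon))$ iterations with high probability, provided that $\log(n/\varepsilon)\le n^{1/20}$. The result covers a class of transforming functions containing $t$, $\sqrt t$ and $t-\sqrt t$. The algorithm works in a wide neighborhood with a constant upper bound on the scaled complementarity products, and it multiplies only $O(\log^2(n/\varepsilon))$ vectors by $M$. Without the upper bound, we obtain $O(\log^3(n/\varepsilon))$ iterations. The value $\sqrt2$ is a sharp threshold for algorithms that access $M$ only through products $M\mathbf y$. Above it, every such algorithm needs $\Omega(n)$ products to reduce the duality gap by a certain constant factor, although with high probability solutions exist at least up to $\sigma=1.47$.

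**Keywords** Linear complementarity problems · Interior point algorithms · Non-sufficient matrices · Algebraic equivalent transformation technique · Probabilistic analysis

## 1 Introduction

In this paper, we analyze a long-step interior point algorithm (IPA) on random linear complementarity problems (LCPs) whose coefficient matrix need not be sufficient.

The general LCP is NP-complete [10]. The complexity theory of IPAs therefore concentrates on sufficient matrices [11], and its bounds depend on the handicap $\kappa$. The classical bound of Kojima et al. [20] is $O((1+\kappa)\sqrt n)$ iterations for halving the duality gap. Ma, Végh and Vladu [22] recently proved that $O(n^{9/8}\sqrt{1+\kappa})$ iterations also suffice, and E.-Nagy and Végh [16] gave an algorithm that is polynomial in the input size and the handicap of an optimally rescaled matrix. For a general matrix, the IPA of Illés et al. [17] may stop with a certificate that the matrix is not $\mathcal P_*(\kappa)$, without solving the problem.

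Ai and Zhang [1] showed that an IPA in a wide neighborhood can have the same complexity as short-step methods, and Potra [26] extended their result to sufficient LCPs. E.-Nagy and Varga [15] combined this approach with the algebraic equivalent transformation (AET) technique of Darvay [12].

The experiments in [15] went far beyond what these bounds predict. They used a greedy variant that ignores the handicap, mostly with the right-hand side $\mathbf q=-M\mathbf e+\mathbf e$ and the starting point $(\mathbf e,\mathbf e)$. On sufficient instances with $n$ between 1000 and 10,000, this variant needed only 8 to 10 iterations. It also solved 78 of 80 small non-sufficient instances, for which no convergence proof was available. The authors asked whether the analysis can be carried out in a neighborhood that is independent of $\kappa$ and has constant bounds on the scaled vector $\mathbf v$.

Such behavior cannot be guaranteed in the worst case: even in linear optimization, long-step methods may need $\Omega(n^{1/3})$ iterations [28]. For random linear programs, Anstreicher et al. [3] proved an expected iteration bound that is polynomial in $n$, and Mizuno et al. [23] gave a heuristic one-step argument for a logarithmic dependence.

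We consider the same right-hand side and starting point as [15], with $M=I+Z$, where $Z$ has independent $N(0,\sigma^2/n)$ entries. For fixed $\sigma>0$ and $n\to\infty$, we prove that the following statements hold with high probability.

1. If $\sigma<\sqrt2$ and $\log(n/\varepsilon)\le n^{1/20}$, then a greedy Ai–Zhang type IPA finds an $\varepsilon$-optimal solution in $O(\log(n/\varepsilon))$ iterations, using $O(\log^2(n/\varepsilon))$ products $M\mathbf y$ (Theorem 5.1). Neither $\kappa$ nor $\sqrt n$ appears in the bound. For $\sigma>1$, the matrix is not sufficient (Proposition 2.1).
2. If $\sigma>\sqrt2$, then every algorithm that accesses $M$ only through products $M\mathbf y$ needs $\Omega(n)$ of them (Theorem 6.1). Solutions still exist for $\sigma\le1.47$ (Proposition 6.1).

To the best of our knowledge, this is the first logarithmic iteration bound for an IPA on a random model of LCPs outside the class $\mathcal P_0$. The results are asymptotic and concern the Gaussian model, not the particular test matrices of [15].

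Apart from a safeguard in the last step, our algorithm differs from the greedy variant of [15] in two respects. First, the neighborhood has a constant upper bound on $\mathbf v$; without it, we prove the bound $O(\log^3(n/\varepsilon))$. Second, the Newton systems are solved iteratively to high accuracy. The iteration bounds also hold for a direct solver whose result is slightly perturbed at random (Corollary 5.1).

The main difficulty is that the iterates depend on $Z$, and the greedy step length is determined by their most extreme coordinates. We use three observations.

- An algorithm that computes $T$ products sees only an $n\times T$ Gaussian matrix.
- The update treats $\mathbf x$ and $\mathbf s$ symmetrically. For $\sigma<\sqrt2$, this makes the fixed-point form of every Newton system contractive on the explored subspace, whatever the step lengths are.
- The Ai–Zhang neighborhood tolerates a few badly centered coordinates. The adaptivity of the algorithm then shortens the step only by a factor of order $\sqrt T$, rather than $T$. This is essential, since $T$ itself grows with the number of iterations.

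The first observation is the conditioning technique of Bolthausen [6] and of Bayati and Montanari [5]; Li and Wei [21] combined it with uniform concentration bounds. Our lower bound is related to the recursions of Celentano et al. [9] for first-order methods, and algorithmic thresholds for random equations were studied by Montanari and Subag [24]. The constant $\sqrt2$ is known in the physics literature as a stability threshold of random Lotka–Volterra systems [8] and threshold-linear networks [18]. Akjouj et al. [2] rigorously described the solutions of related LCPs with positive definite matrices.

We denote vectors by bold letters, and $\mathbf e$ is the all-one vector. Products, quotients and functions of vectors are taken componentwise. We write $\mathbf u^+=\max\{\mathbf u,\mathbf 0\}$ and $\mathbf u^-=\min\{\mathbf u,\mathbf 0\}$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix.

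Section 2 describes the random model. Section 3 defines the search directions, and Sect. 4 presents the algorithm. Section 5 contains the complexity analysis, Sect. 6 treats the case $\sigma>\sqrt2$, and Sect. 7 concludes the paper.

## 2 The Linear Complementarity Problem

Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the LCP asks for vectors with
$$-M\mathbf x+\mathbf s=\mathbf q,\qquad \mathbf{xs}=\mathbf 0,\qquad \mathbf x,\mathbf s\ge\mathbf 0 .$$
A pair is *feasible* if it satisfies the first and third conditions. It is *$\varepsilon$-optimal* if, in addition, $\mathbf x^T\mathbf s\le\varepsilon$. A matrix belongs to $\mathcal P_0$ if all its principal minors are nonnegative. Every sufficient matrix belongs to $\mathcal P_0$ [11].

### 2.1 The Random Model

Let $\sigma>0$ be fixed, let $Z\in\mathbb R^{n\times n}$ have independent $N(0,\sigma^2/n)$ entries, and let
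$$M=I+Z,\qquad \mathbf q=-M\mathbf e+\mathbf e=-Z\mathbf e. \tag{1}$$
The linear constraint of the LCP becomes
$$\mathbf x-\mathbf s=-Z(\mathbf x-\mathbf e). \tag{2}$$

**Proposition 2.1** *If $\sigma>1$, then $\mathbb P(M\in\mathcal P_0)\to0$ as $n\to\infty$.*

*Proof* The largest real eigenvalue of a standard Gaussian matrix of even order $k$, divided by $\sqrt k$, tends to 1 in probability [25, 27]. Apply this to the largest leading principal submatrix of $-Z$ of even order. With probability tending to one, the corresponding submatrix $A$ of $M$ has a negative real eigenvalue. For $A\in\mathcal P_0$ this is impossible, because then $\det(A+tI)>0$ for all $t>0$. □

### 2.2 Products with a Gaussian Matrix

We use two standard facts. A $k\times l$ standard Gaussian matrix $A$ satisfies [14]
$$\mathbb P\big(\|A\|>\sqrt k+\sqrt l+t\big)\le\exp(-t^2/2). \tag{3}$$
A 1-Lipschitz function of a standard Gaussian vector has variance at most 1, and it deviates from its mean by $t$ in a given direction with probability at most $\exp(-t^2/2)$ [7]. We refer to the latter fact as Gaussian concentration.

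**Lemma 2.1** *Suppose that an algorithm accesses $Z$ only through at most $T\le n$ adaptively chosen products $Z\mathbf y$. Then there is a matrix $U=[\mathbf u_1,\dots,\mathbf u_T]$ with orthonormal columns such that:*

1. *the column space $\mathcal V$ of $U$ contains all the multiplied vectors;*
2. *$G=(\sqrt n/\sigma)ZU$ is an $n\times T$ standard Gaussian matrix, also conditionally on the internal randomness of the algorithm;*
3. *$\mathbf u_j$ is determined by this randomness and the first $j-1$ columns of $G$.*

*Proof* Fix the internal randomness. Apply the Gram–Schmidt procedure to the multiplied vectors, skipping dependent ones, and complete the system to $T$ vectors by a fixed rule. This gives the first and third statements. By induction and rotational invariance, conditionally on $Z\mathbf u_1,\dots,Z\mathbf u_{j-1}$, the restriction of $Z$ to the orthogonal complement of $\mathbf u_1,\dots,\mathbf u_{j-1}$ has its original distribution. Hence the $j$th column of $G$ is conditionally standard Gaussian. □

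Let $\mathbf g_1,\dots,\mathbf g_n\in\mathbb R^T$ be the rows of $G$, and let $\mathbf c(\mathbf y)=\sigma U^T\mathbf y/\sqrt n$. Then
$$Z\mathbf y=G\mathbf c(\mathbf y),\qquad \|\mathbf c(\mathbf y)\|=\sigma\|\mathbf y\|/\sqrt n\qquad\text{for all }\mathbf y\in\mathcal V. \tag{4}$$

## 3 The Theoretical Background of the Algorithm

We fix $\tau\in(0,\frac14]$, $\beta\in(0,\frac12]$ and $\bar\nu\in(1/\sqrt\tau,\infty]$. For an accuracy $\varepsilon\in(0,1]$, let
$$N=n/\varepsilon,\qquad L=\log N .$$
For $\mathbf x,\mathbf s>\mathbf 0$, we write
$$\mathbf w=\mathbf{xs},\qquad \mu=\frac{\mathbf x^T\mathbf s}{n},\qquad \mathbf v=\sqrt{\frac{\mathbf w}{\tau\mu}},\qquad \mathcal I_+=\{i:v_i\le1\},\qquad \mathcal I_-=\{i:v_i>1\}.$$

Let $\varphi$ be twice continuously differentiable on $(\frac14,\infty)$ with $\varphi'>0$. For $t>\frac12$, define
$$p(t)=\frac{\varphi(1)-\varphi(t^2)}{t\varphi'(t^2)},\qquad R(t)=-\frac{p(t)}t ,$$
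and let $\mathbf p=p(\mathbf v)$. Linearizing the transformed centering equation $\varphi(\mathbf{xs}/(\tau\mu))=\varphi(\mathbf e)$ gives the right-hand side
$$\mathbf a=\tau\mu\,\mathbf{vp}=-\mathbf wR(\mathbf v).$$
Following Ai and Zhang, we treat its positive and negative parts separately:
$$-M\Delta\mathbf x_\pm+\Delta\mathbf s_\pm=\mathbf 0,\qquad \mathbf s\Delta\mathbf x_\pm+\mathbf x\Delta\mathbf s_\pm=\mathbf a^\pm. \tag{5}$$

**Definition 3.1** The function $\varphi$ is *suitable* if the following conditions hold.

- (A1) $p$ is strictly decreasing on $(\frac12,1]$, and $p(\underline\nu)=\beta$ for some $\underline\nu\in(\frac12,1)$.
- (A2) $p\big(\sqrt{t^2+tp(t)}\big)\le p(t)/2$ for all $t\in[\underline\nu,1]$.
- (A3) $R$ is strictly increasing on $[1,\infty)$, and $R$ and $R'$ are bounded on $[1,\bar\nu)$.

These conditions can be read off from the following table. The first three functions are suitable for every $\bar\nu$, and the last one is suitable for finite $\bar\nu$.

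| $\varphi(t)$ | $p(t)$ | $R(t)$ | $t^2+tp(t)$ |
|---|---|---|---|
| $t$ | $1/t-t$ | $1-1/t^2$ | $1$ |
| $\sqrt t$ [12] | $2(1-t)$ | $2-2/t$ | $1-(1-t)^2$ |
| $t-\sqrt t$ [13] | $2(t-t^2)/(2t-1)$ | $1-1/(2t-1)$ | $t^2/(2t-1)\ge1$ |
| $\sqrt t/(2+2\sqrt t)$ [19] | $1-t^2$ | $t-1/t$ | $1-(1-t)p(t)$ |

Let
$$\boldsymbol\theta=\frac{\mathbf x}{\mathbf x+\mathbf s},\qquad \Theta=\operatorname{diag}(\boldsymbol\theta),\qquad \mathbf b_\pm=\frac{\mathbf a^\pm}{\mathbf x+\mathbf s}.$$
Omitting the subscripts, each system in (5) reduces to $\Delta\mathbf x=\mathbf b-\Theta Z\Delta\mathbf x$. We call $\mathbf y$ an *approximate solution* if
$$\|\mathbf b-\Theta Z\mathbf y-\mathbf y\|\le N^{-7}. \tag{6}$$
We compute one by running the iteration
$$\mathbf y^0=\mathbf 0,\qquad \mathbf y^{j+1}=\mathbf b-\Theta Z\mathbf y^j \tag{7}$$
until (6) holds. Then we set
$$\Delta\mathbf x=\mathbf b-\Theta Z\mathbf y,\qquad \Delta\mathbf s=\Delta\mathbf x+Z\mathbf y. \tag{8}$$
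These directions satisfy the second equation of (5) exactly. The residual of the first equation is $Z(\mathbf y-\Delta\mathbf x)$, whose norm is at most $\|Z\|N^{-7}$.

## 4 The Algorithm

We work in the neighborhood
$$\mathcal W=\Big\{(\mathbf x,\mathbf s)>\mathbf 0:\ \|\mathbf p^+\|\le\beta,\ \ \tfrac12\mathbf e<\mathbf v\le\bar\nu\mathbf e\Big\}.$$
Feasibility is omitted from the definition because the directions are inexact; it is restored at the end. Otherwise, for $\bar\nu=\infty$, this is the neighborhood of the greedy algorithm in [15]. By (A1), every point of $\mathcal W$ satisfies $\mathbf v\ge\underline\nu\mathbf e$.

We take a full step along the positive part:
$$\mathbf x(\alpha)=\mathbf x+\alpha\Delta\mathbf x_-+\Delta\mathbf x_+,\qquad \mathbf s(\alpha)=\mathbf s+\alpha\Delta\mathbf s_-+\Delta\mathbf s_+ .$$
Let $\bar R=\sup_{1\le t<\bar\nu}R(t)$ and $\bar\alpha=\min\{1,2/\bar R\}$. For the first three functions of the table, $\bar\alpha=1$. A step length $\alpha\in(0,\bar\alpha]$ is *admissible* if $(\mathbf x(\alpha),\mathbf s(\alpha))\in\mathcal W$ and $\mathbf x(\alpha)^T\mathbf s(\alpha)\ge\varepsilon/4$.

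> **Input:** $M$ and $\mathbf q$ as in (1), parameters $\tau,\beta,\bar\nu,\varepsilon$, and a suitable function $\varphi$
>
> $\mathbf x:=\mathbf e$, $\mathbf s:=\mathbf e$
>
> **while** $\mathbf x^T\mathbf s>\varepsilon/2$ **do**
>
> - compute $\mathbf y_\pm$ by (7), and $\Delta\mathbf x_\pm,\Delta\mathbf s_\pm$ by (8);
> - let $\alpha$ be the largest admissible step length;
> - set $\mathbf x:=\mathbf x(\alpha)$ and $\mathbf s:=\mathbf s(\alpha)$;
>
> **end**
>
> **return** $(\mathbf x,M\mathbf x+\mathbf q)$

**Algorithm 1:** The greedy long-step algorithm

The analysis also covers *backtracking*, where $\alpha$ is the first admissible value among $\bar\alpha,\bar\alpha/2,\bar\alpha/4,\dots$. The algorithm does not need to know $\sigma$.

## 5 Analysis of the Algorithm

In this section, we assume that $0<\sigma<\sqrt2$ and $L\le n^{1/20}$. Let
$$\chi=\frac{\sqrt{2+\sigma^2}}2,\qquad \ell=\Big\lceil\frac{20L}{\log(1/\chi)}\Big\rceil,\qquad K=\begin{cases}\lceil C_1L\rceil&\text{if }\bar\nu<\infty,\\ \lceil C_1L^3\rceil&\text{if }\bar\nu=\infty,\end{cases}\qquad T=2K\ell .$$
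The assumption on $\sigma$ gives $\chi<1$ and $\chi^2/\sigma^2>1/2$.

We will first choose a small constant $\omega>0$, and then a large constant $C_1\ge1$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\sigma,\tau,\beta,\bar\nu$ and $\varphi$, and not on $\omega$ or $C_1$. The dimension $n$ is sufficiently large in terms of all these constants. Note that
$$T\ge2L^2\ge\log^2n,\qquad K^2T^3L=O(L^{19})=o(n). \tag{9}$$

We interrupt the algorithm if it finds no admissible step or requests more than $T$ products. Then Lemma 2.1 applies. We will show that with high probability no interruption occurs.

Let $\boldsymbol\xi=\mathbf x-\mathbf s$. Then
$$\mathbf x+\mathbf s=\sqrt{\boldsymbol\xi^2+4\mathbf w},\qquad \boldsymbol\theta=\frac12\Big(\mathbf e+\frac{\boldsymbol\xi}{\sqrt{\boldsymbol\xi^2+4\mathbf w}}\Big). \tag{10}$$
By (8), we have $\boldsymbol\xi(\alpha)-\boldsymbol\xi=-Z(\alpha\mathbf y_-+\mathbf y_+)$. With
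$$\boldsymbol\rho=-\alpha R(\mathbf v)^+-R(\mathbf v)^-,\qquad \boldsymbol\delta=\frac{\boldsymbol\xi(\alpha)-\boldsymbol\xi}{\sqrt{\boldsymbol\xi^2+4\mathbf w}}, \tag{11}$$
the new point can be written as
$$x_i(\alpha)=x_i\big(1+\rho_i(1-\theta_i)+\delta_i\big),\qquad s_i(\alpha)=s_i\big(1+\rho_i\theta_i-\delta_i\big). \tag{12}$$
Multiplying these equations and using $0<\theta_i<1$, we obtain
$$1+\rho_i-|\rho_i\delta_i|-\delta_i^2\ \le\ \frac{w_i(\alpha)}{w_i}\ \le\ \Big(1+\frac{\rho_i}2\Big)^2. \tag{13}$$

### 5.1 Estimation of the Search Directions

We first describe the history of one coordinate as a function of one row of $G$. A *parameter sequence* $\pi$ consists of
$$\alpha_{j-1}\in[0,1],\qquad \mu_j\in[N^{-2},1],\qquad \mathbf c_j\in\mathbb R^T\text{ with }\|\mathbf c_j\|\le n\qquad(j=1,\dots,K).$$
We put $\mu_0=1$ and $\mathbf c_0=\mathbf 0$. For $\mathbf g\in\mathbb R^T$, define scalars $\xi^{(j)}=\mathbf g^T\mathbf c_j$ and $w^{(0)}=1$. Given $w^{(j)}$, compute $\theta^{(j)},\rho^{(j)},\delta^{(j)}$ from (10) and (11), using $v=\sqrt{w^{(j)}/(\tau\mu_j)}$, $\alpha=\alpha_j$, $\xi=\xi^{(j)}$ and $\xi(\alpha)=\xi^{(j+1)}$. Let $w^{(j+1)}$ be the projection of
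$$w^{(j)}\big(1+\rho^{(j)}(1-\theta^{(j)})+\delta^{(j)}\big)\big(1+\rho^{(j)}\theta^{(j)}-\delta^{(j)}\big)$$
onto the interval $[\tau\underline\nu^2\mu_{j+1},\ \min\{\tau\bar\nu^2,n\}\mu_{j+1}]$.

Replacing $\mathbf g$ by $-\mathbf g$ exchanges the two factors in parentheses. By induction, $w^{(j)}$ is an even function of $\mathbf g$, and
$$\theta^{(j)}(-\mathbf g,\pi)=1-\theta^{(j)}(\mathbf g,\pi). \tag{14}$$

**Lemma 5.1** *With probability at least $1-\exp(-L^2)$, the following statements hold.*

1. *$\|Z\|\le3\sigma$ and $\|G\|\le2\sqrt n$.*
2. *$\sum_{i\in\mathcal S}(\mathbf g_i^T\mathbf c)^2\le15(T+|\mathcal S|\log n)\|\mathbf c\|^2$ for all $\mathcal S\subseteq\{1,\dots,n\}$ and all $\mathbf c$. In particular, $\|\mathbf g_i\|^2\le30T$.*
3. *For every parameter sequence $\pi$, every $k\le K$ and every $\mathbf c$,*
$$\frac1n\sum_i\theta^{(k)}(\mathbf g_i,\pi)^2(\mathbf g_i^T\mathbf c)^2\le\frac{\chi^2}{\sigma^2}\|\mathbf c\|^2 .$$
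4. *For $0<\|\mathbf c\|\le n$ and $\mu\in[N^{-2},1]$,*
$$\frac1n\sum_i\frac{\mu}{\mu+(\mathbf g_i^T\mathbf c)^2}\le\frac{2\sqrt\mu}{\|\mathbf c\|}+\frac1T .$$

*Proof* The first statement fails with probability at most $2\exp(-n/8)$, by (3). For the second, apply (3) to the rows in $\mathcal S$ with $t^2=4|\mathcal S|\log n+2T$. The total probability of failure is at most $\exp(-T)\sum_{j\ge1}n^{-j}\le\exp(-T)$.

For the third statement, let $\|\mathbf c\|=1$ and consider
$$F(\mathbf g)=\theta^{(k)}(\mathbf g,\pi)^2(\mathbf g^T\mathbf c)^2\,\mathbf 1\{\|\mathbf g\|^2\le30T\}\in[0,30T].$$
By (14) and $\theta^2+(1-\theta)^2\le1$, we have $F(\mathbf g)+F(-\mathbf g)\le(\mathbf g^T\mathbf c)^2$. Hence $\mathbb EF\le1/2$. Let $\eta=\chi^2/\sigma^2-1/2>0$. For fixed $(k,\pi,\mathbf c)$, Hoeffding's inequality shows that the average of the values $F(\mathbf g_i)$ exceeds $(1+\eta)/2$ with probability at most $\exp(-cn/T^2)$.

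For $\|\mathbf g\|^2\le30T$, all quantities in the recursion are at most $N^C$ in absolute value, and all denominators and radicands are at least $N^{-C}$. The function $R$ is bounded and Lipschitz on the range used. Thus one step of the recursion is $N^C$-Lipschitz, and $F(\mathbf g)$ is $N^{CK}$-Lipschitz in $(\pi,\mathbf c)$.

There are $O(KT)$ real parameters. Therefore a net of size $\exp(CK^2TL)$ approximates all the functions $F$ uniformly within $\eta/2$. By (9), the union bound over the net is at most $\exp(-T)$. When the second statement holds, all the indicators equal one, and the third statement follows.

For the fourth statement, the expectation of a summand is at most
$$\frac1{\sqrt{2\pi}\,\|\mathbf c\|}\int_{\mathbb R}\frac{\mu}{\mu+t^2}\,dt\le\frac{2\sqrt\mu}{\|\mathbf c\|}.$$
The summands lie in $[0,1]$. We repeat the preceding argument with $\eta=1/T$ and a net of size $\exp(CTL)$. Adding the probabilities of failure and using $T\ge2L^2$ completes the proof. □

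Until the end of the proof of Theorem 5.1, we assume that these four statements hold.

Let $\mathbf z_k$ be the sum of the vectors $\alpha\mathbf y_-+\mathbf y_+$ over the first $k$ iterations. Then $\mathbf z_k\in\mathcal V$. With $\mathbf c_k=-\mathbf c(\mathbf z_k)$, the $k$th iterate satisfies
$$\boldsymbol\xi=-Z\mathbf z_k=G\mathbf c_k,\qquad \|\mathbf x-\mathbf e-\mathbf z_k\|\le2kN^{-7}. \tag{15}$$

We call $k\le K$ *regular* if the algorithm reaches the $k$th iterate with at most $2k\ell$ products, and $\mu_j\le1$ and $\|\mathbf c_j\|\le j\sqrt n$ for all $j\le k$. Clearly, $0$ is regular. In Lemmas 5.2–5.6, $(\mathbf x,\mathbf s)$ is the $k$th iterate, where $k<K$ is regular and $\mathbf x^T\mathbf s>\varepsilon/2$. Let
$$\lambda=\frac{\|\mathbf b_-\|}{\sqrt{n\mu}} .$$

**Lemma 5.2** *We have $\lambda\le C$ and*
$$\|\Theta Z\mathbf y\|\le\chi\|\mathbf y\|\qquad\text{for all }\mathbf y\in\mathcal V. \tag{16}$$
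*For each of the two systems, iteration (7) stops after at most $\ell$ products. Any approximate solutions $\mathbf y_\pm\in\mathcal V$ satisfy*
$$\|\alpha\mathbf y_-+\mathbf y_+\|\le C\sqrt\mu\,(\alpha\lambda\sqrt n+1)\qquad(0\le\alpha\le1). \tag{17}$$

*Proof* Admissibility gives $\mu_j\ge1/(4N)\ge N^{-2}$, and $K\le\sqrt n$ gives $\|\mathbf c_j\|\le n$. Thus the data of the first $k$ iterations extend to a parameter sequence $\pi$. The iterates lie in $\mathcal W$, so the projections in the recursion are inactive for $\mathbf g=\mathbf g_i$. By (12) and (15), $\theta_i=\theta^{(k)}(\mathbf g_i,\pi)$. Now (16) follows from (4) and Lemma 5.1(3).

Since $x_i+s_i\ge2\sqrt{w_i}$, we have
$$\|\mathbf b_-\|^2\le\bar R^2n\mu/4,\qquad \|\mathbf b_+\|^2\le\tau\mu\|\mathbf p^+\|^2/4\le\mu .$$
In particular, $\lambda\le\bar R/2$. The vectors multiplied in (7) belong to $\mathcal V$, so $\|\mathbf y^{j+1}-\mathbf y^j\|\le\chi^j\|\mathbf b\|\le\chi^jN$. This proves the bound on the number of products.

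Finally, (6) and (16) give $\|\mathbf y\|\le(\|\mathbf b\|+N^{-7})/(1-\chi)$. Since $N^{-7}\le\sqrt\mu$, inequality (17) follows. □

The next lemma shows that $\lambda$ becomes small as the duality gap decreases.

**Lemma 5.3** *If $\bar\nu<\infty$, then $\lambda^2\le C(\sqrt\mu+1/T)$.*

*Proof* By Lemma 5.2, we may assume that $\mu\le1/2$. By (4) and (15), both $\|\mathbf x-\mathbf e\|$ and $\|\mathbf s-\mathbf e\|$ are at most $C\sqrt n\|\mathbf c_k\|+1$. If both were at most $\sqrt n/5$, we would have $\mu\ge1-\frac25-\frac1{25}>\frac12$. Hence $\|\mathbf c_k\|\ge c$.

Using $\tau\mu/4\le w_i\le\tau\bar\nu^2\mu$, we get
$$\lambda^2\le\frac1{n\mu}\sum_i\frac{\bar R^2w_i^2}{\xi_i^2+4w_i}\le\frac Cn\sum_i\frac\mu{\mu+(\mathbf g_i^T\mathbf c_k)^2}.$$
The claim follows from Lemma 5.1(4). □

We compare the step of the algorithm with
$$\alpha_*=\frac\omega{1+\lambda\sqrt T},$$
where $\omega\le\bar\alpha$. Since $\alpha_*\ge c\omega/\sqrt T$, relation (9) gives, for large $n$,
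$$n^{-1/2}\le\omega\alpha/\sqrt T\qquad\text{for all }\alpha\ge\alpha_*/2. \tag{18}$$

**Lemma 5.4** *Let $\alpha\in[\alpha_*/2,\alpha_*]$. Then*
$$\|\boldsymbol\delta\|_\infty\le C\omega,\qquad \sum_iw_i\delta_i^2\le C\alpha^2n\mu .$$
*Moreover, there is a vector $\mathbf f\ge\mathbf 0$ with $\sum_if_i\le C\omega^2$ such that $\delta_i^2\le C\omega\alpha+f_i$ for all $i$.*

*Proof* By (4) and (17), $\boldsymbol\xi(\alpha)-\boldsymbol\xi=\sqrt{\tau\mu}\,G\mathbf d$ with $\|\mathbf d\|\le C(\alpha\lambda+n^{-1/2})$. The definition of $\alpha_*$, the bound $\lambda\le C$ and (18) give
$$\|\mathbf d\|\le C\omega/\sqrt T\qquad\text{and}\qquad\|\mathbf d\|\le C\alpha .$$
Since $4w_i\ge\tau\mu$, we have $|\delta_i|\le|\mathbf g_i^T\mathbf d|\le\sqrt{30T}\|\mathbf d\|\le C\omega$. Furthermore,
$$\sum_iw_i\delta_i^2\le\tau\mu\|G\mathbf d\|^2/4\le C\alpha^2n\mu .$$

Let $\mathcal S=\{i:(\mathbf g_i^T\mathbf d)^2>30\|\mathbf d\|^2\log n\}$. Lemma 5.1(2) gives $30|\mathcal S|\log n\le15(T+|\mathcal S|\log n)$, so $|\mathcal S|\log n\le T$. Applying it again, we obtain
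$$\sum_{i\in\mathcal S}\delta_i^2\le30T\|\mathbf d\|^2\le C\omega^2 .$$
For $i\notin\mathcal S$, the product of the two bounds on $\|\mathbf d\|$ gives $\delta_i^2\le C\omega\alpha\log n/\sqrt T\le C\omega\alpha$. Take $f_i=\delta_i^2$ for $i\in\mathcal S$, and $f_i=0$ otherwise. □

### 5.2 The Decrease of the Duality Gap

The first-order rate of decrease of the duality gap is
$$r=\frac1{n\mu}\sum_{i\in\mathcal I_-}w_iR(v_i).$$
Let $r_0=R(\sqrt2)/2>0$.

**Lemma 5.5** *The following statements hold.*

1. *$r_0\le r\le\bar R$. If $\bar\nu<\infty$, then $r\le R(\bar\nu)-2c_0$ for a constant $c_0>0$.*
2. *$\mu(\alpha)\le(1-\alpha r_0/4)\mu$ for all $\alpha\in[\alpha_*/2,\bar\alpha]$.*
3. *$|\mu(\alpha)/\mu-1+\alpha r|\le C\omega\alpha$ for all $\alpha\in[\alpha_*/2,\alpha_*]$.*

*Proof* The coordinates with $v_i^2\le2$ contribute at most $2\tau n\mu\le n\mu/2$ to the gap. Hence $r\ge r_0$, and $r\le\bar R$ is clear.

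Let $\bar\nu<\infty$ and $t_1=(1/\tau+\bar\nu^2)/2$. The average of the values $v_i^2$ is $1/\tau$, so at least $(1-1/(\tau t_1))n$ coordinates satisfy $v_i^2\le t_1$. Since $w_i\ge\tau\mu/4$, they carry a constant fraction of the gap. As $R(\sqrt{t_1})<R(\bar\nu)$, the first statement follows.

For $i\in\mathcal I_-$ and $\alpha\le\bar\alpha$, we have $0\le1+\rho_i/2\le1$. Thus (13) gives $w_i(\alpha)\le w_i(1-\alpha R(v_i)/2)$. For $i\in\mathcal I_+$, it gives $w_i(\alpha)\le w_i+\tau\mu(v_ip_i+p_i^2/4)$. Summing and using $\|\mathbf p^+\|\le\beta$, we get
$$\mu(\alpha)\le\big(1-\alpha r/2+n^{-1/2}\big)\mu .$$
The second statement follows from (18).

Finally, (13) implies $|w_i(\alpha)-w_i(1+\rho_i)|\le w_i(\rho_i^2+2\delta_i^2)$. We also have
$$0\le\sum_iw_i\rho_i+\alpha rn\mu\le\mu\sqrt n,\qquad \sum_iw_i\rho_i^2\le\bar R^2\alpha^2n\mu+\mu .$$
By Lemma 5.4, the left-hand side of the third statement is at most $C(\alpha^2+n^{-1/2})\le C\omega\alpha$. □

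### 5.3 The New Point Belongs to the Neighborhood $\mathcal W$

**Lemma 5.6** *If $\omega$ is a sufficiently small constant, then every $\alpha\in[\alpha_*/2,\alpha_*]$ is admissible.*

*Proof* Both factors in (12) are at least $1-\alpha\bar R-\|\boldsymbol\delta\|_\infty\ge1-C\omega>0$, so the new point is positive. Let $m=\mu(\alpha)/\mu$. By Lemma 5.5,
$$1/2\le m\le1-\alpha r_0/4 .$$
In particular, $\mathbf x(\alpha)^T\mathbf s(\alpha)\ge\varepsilon/4$.

*The bound on $\mathbf p(\alpha)^+$.* Let $\tilde v_i=\min\{1,\sqrt{v_i^2+v_ip_i}\}$ for $i\in\mathcal I_+$, and let $\tilde v_i=1$ for $i\in\mathcal I_-$. Then $\tilde v_i\ge\underline\nu$, and (A2) gives $p(\tilde v_i)\le p_i^+/2$. We claim that
$$m\,v_i(\alpha)^2\ge\tilde v_i^2-C\omega\alpha-C(\omega p_i^++f_i). \tag{19}$$

For $i\in\mathcal I_+$, we have $\rho_i=p_i/v_i$. Hence (13) gives
$$m\,v_i(\alpha)^2\ge v_i^2+v_ip_i-p_i|\delta_i|-\delta_i^2 ,$$
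and (19) follows from Lemma 5.4.

For $i\in\mathcal I_-$, inequality (13) and Lemma 5.4 give
$$m\,v_i(\alpha)^2\ge v_i^2\big(1-\alpha R(v_i)-h_i\big),\qquad h_i=C\omega\alpha+2f_i\le1/2 .$$
By (A3), $R(v_i)\le C(1-v_i^{-2})$. For small $\omega$, it follows that $1-\alpha R(v_i)\ge\max\{1/2,v_i^{-2}\}$. Consequently,
$$m\,v_i(\alpha)^2\ge v_i^2\big(1-\alpha R(v_i)\big)(1-2h_i)\ge1-2h_i ,$$
which proves (19).

For small $\omega$, we have $C\omega\alpha\le\alpha r_0/16\le(1-m)\tilde v_i^2$. Thus the decrease of the gap absorbs the term $C\omega\alpha$ in (19). Dividing by $m$ and taking square roots, we obtain
$$v_i(\alpha)\ge\tilde v_i-C(\omega p_i^++f_i).$$
Since $p(\tilde v_i)\le\beta/2$, the difference $\tilde v_i-\underline\nu$ is at least a positive constant. For small $\omega$, the right-hand side therefore lies in $[\underline\nu,1]$, where $p$ is decreasing and Lipschitz. Hence $\mathbf v(\alpha)>\mathbf e/2$, and
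$$\|\mathbf p(\alpha)^+\|\le\tfrac12\|\mathbf p^+\|+C\big(\omega\|\mathbf p^+\|+\|\mathbf f\|\big)\le\beta/2+C\omega\le\beta .$$

*The upper bound on $\mathbf v(\alpha)$.* Let $\bar\nu<\infty$. For $i\in\mathcal I_+$, inequality (13) gives
$$v_i(\alpha)^2\le2(v_i+p_i/2)^2\le25/8<1/\tau<\bar\nu^2 .$$
Choose a constant $\nu_1\in(1,\bar\nu)$ with $R(\nu_1)\ge R(\bar\nu)-c_0$. If $1<v_i<\nu_1$, then $v_i(\alpha)^2\le\nu_1^2/(1-C\omega)\le\bar\nu^2$. If $v_i\ge\nu_1$, then $R(v_i)\ge r+c_0$, and Lemma 5.5(3) gives
$$\big(1-\alpha R(v_i)/2\big)^2\le1-\alpha(r+c_0)+C\omega\alpha\le m$$
for small $\omega$. By (13), $v_i(\alpha)\le v_i\le\bar\nu$. □

### 5.4 The Complexity of the Algorithm

**Theorem 5.1** *Fix $\sigma\in(0,\sqrt2)$, $\tau\in(0,\frac14]$, $\beta\in(0,\frac12]$, $\bar\nu\in(1/\sqrt\tau,\infty]$ and a suitable function $\varphi$. Let $n$ be sufficiently large, let $\varepsilon\in(0,1]$, and suppose that $L=\log(n/\varepsilon)\le n^{1/20}$. With probability at least $1-\exp(-L^2)$, Algorithm 1, with either step length rule, returns a strictly feasible $\varepsilon$-optimal solution of the LCP (1). It uses*
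$$O\Big(\log\frac n\varepsilon\Big)\ \text{iterations if }\bar\nu<\infty,\qquad O\Big(\log^3\frac n\varepsilon\Big)\ \text{iterations if }\bar\nu=\infty,$$
*and each iteration requires $O(L)$ products with $M$.*

*Proof* Fix $\omega$ according to Lemma 5.6, and assume the statements of Lemma 5.1.

Let $k<K$ be regular, and suppose that the stopping criterion is not yet satisfied. By Lemma 5.2, the directions are computed with at most $2\ell$ products. By Lemma 5.6, both step length rules choose some $\alpha\ge\alpha_*/2$. Lemma 5.5(2) gives
$$\mu_{k+1}\le\Big(1-\frac{\omega r_0}{8(1+\lambda\sqrt T)}\Big)\mu_k . \tag{20}$$
By (4) and (17), $\|\mathbf c_{k+1}-\mathbf c_k\|\le C\le\sqrt n$. Thus $k+1$ is regular. It remains to show that the algorithm stops before completing $K$ iterations and that its output is correct.

Let $\bar\nu<\infty$. By Lemma 5.3 and (20), there is a constant $c_2\in(0,1]$, independent of $C_1$, such that
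$$\log\mu_{k+1}\le\log\mu_k-\frac{c_2}{1+\sqrt T\mu_k^{1/4}} .$$
Consider $\Psi(\mu)=\log\mu+4\sqrt T\mu^{1/4}$. Its derivative with respect to $\log\mu$ is $1+\sqrt T\mu^{1/4}$, which changes by less than a factor of 2 when $\log\mu$ changes by at most 1. Hence each iteration decreases $\Psi$ by at least $c_2/2$.

We have $\Psi(\mu_0)=4\sqrt T$, and $\Psi\ge-2L$ at every iterate. If $K$ iterations were completed, then
$$c_2K/2\le4\sqrt{2K\ell}+2L .$$
Since $\ell\le CL$ and $K=\lceil C_1L\rceil$, this is false for a sufficiently large $C_1$.

Let $\bar\nu=\infty$. By (20) and $\lambda\le C$, each iteration decreases $\log\mu$ by at least $c\omega/\sqrt T$. Completing $K$ iterations would give $c\omega K\le2L\sqrt{2K\ell}$. For $K=\lceil C_1L^3\rceil$, this is again false when $C_1$ is large.

Finally, let $(\mathbf x,\mathbf s)$ be the last iterate. By (1) and (15),
$$\|M\mathbf x+\mathbf q-\mathbf s\|=\|Z(\mathbf x-\mathbf e-\mathbf z_k)\|\le6\sigma KN^{-7}\le N^{-6}.$$
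By (10) and (15), $x_i\le n^2$. Since $w_i\ge\tau/(16N)$, we have $s_i\ge2N^{-6}$. Therefore $\mathbf s/2\le M\mathbf x+\mathbf q\le3\mathbf s/2$. The returned pair is strictly feasible, and its gap is at most $3\varepsilon/4$. □

With backtracking and $\bar\nu<\infty$, the total work is $O(n^2L^2)$ arithmetic operations, counting square roots and evaluations of $p$ as single operations. For polynomially small $\varepsilon$, this is nearly linear in the number of entries of $M$.

The iteration bounds are not specific to the solver (7).

**Corollary 5.1** *Replace (7) by the rule $\mathbf y=(I+\Theta Z)^{-1}\mathbf b+N^{-8}\mathbf h$, where $\mathbf h$ is a new standard Gaussian vector for each system. Under the assumptions of Theorem 5.1, with probability at least $1-n^{-1/2}$, all the Newton systems are nonsingular, and the algorithm returns an $\varepsilon$-optimal solution within the same iteration bounds.*

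*Proof* Let $B=\Theta Z$ and $J=\lceil2L/\log(1/\chi)\rceil$. Consider the following auxiliary solver. It runs (7) with tolerance $N^{-14}$, obtaining $\tilde{\mathbf y}$. It also draws a standard Gaussian vector $\mathbf z$ and computes $B\mathbf z,\dots,B^J\mathbf z$. It returns $\mathbf y=\tilde{\mathbf y}+N^{-8}\mathbf h$ and computes $Z\mathbf y$.

Except with probability $4K\exp(-n/2)$, all the vectors $\mathbf h$ and $\mathbf z$ have norm at most $2\sqrt n$. Under (16), this solver then returns an approximate solution in $\mathcal V$ with at most $\ell$ products. The proof of Theorem 5.1 uses no other property of the solver, so it applies to the auxiliary algorithm.

By (16), $\|B^j\mathbf z\|\le2\sqrt n\chi^j$ for $j\le J$. The vector $\mathbf z$ is independent of $B$. Considering its component along a top right singular vector of $B^j$, we get $\mathbb P(\|B^j\mathbf z\|<\|B^j\|/N)\le1/N$. Thus, except with a further probability $T/N$, all the systems satisfy
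$$\|B^j\|\le2\sqrt nN\chi^j\qquad(j\le J).$$
In particular, $\|B^J\|\le1/2$. The Neumann series shows that $I+B$ is nonsingular and
$$\|(I+B)^{-1}\|\le2\sum_{j<J}\|B^j\|\le N^2 .$$
Consequently, $\|\tilde{\mathbf y}-(I+B)^{-1}\mathbf b\|\le N^{-12}$.

Given $Z$ and the current iterate, the outputs of the two solvers are then Gaussian vectors whose total variation distance is at most $N^{-4}$. Couple the two algorithms maximally at each system. The total probability of failure is at most
$$\exp(-L^2)+4K\exp(-n/2)+T/N+2KN^{-4}\le n^{-1/2}.\qquad\square$$

## 6 Sharpness of the Threshold

### 6.1 A Lower Bound for $\sigma>\sqrt2$

The next theorem is not restricted to IPAs, and it places no limit on the computation between two products. Products with $M^T$ are not allowed.

**Theorem 6.1** *For every $\sigma>\sqrt2$, there is a constant $c>0$ such that the following holds for large $n$. Suppose that a possibly randomized algorithm receives $\mathbf q$ from (1), accesses $M$ only through at most $cn$ adaptively chosen products $M\mathbf y$, and returns $\mathbf x$. Then, with probability at least $1-\exp(-cn)$,*
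$$\|\min\{\mathbf x,M\mathbf x+\mathbf q\}\|>c\sqrt n .$$
*In particular, on this event the output is either infeasible or has duality gap greater than $c^2n$.*

*Proof* Fix the internal randomness. Add $\mathbf e$ as the first multiplied vector, which accounts for $\mathbf q$, and add $\mathbf x-\mathbf e$ as the last one. Apply Lemma 2.1 with $T=\lfloor cn\rfloor+2$.

Write $\mathbf c(\mathbf e-\mathbf x)=r\mathbf d$, where $r\ge0$ and $\|\mathbf d\|=1$. By (2) and (4),
$$\min\{\mathbf x,M\mathbf x+\mathbf q\}=\mathbf e-\frac{r\sqrt n}\sigma U\mathbf d-r(G\mathbf d)^+ .$$
With $t=r/(1+r)$, the norm of this vector is $(1+r)\sqrt n\,D(\mathbf d,t)$, where
$$D(\mathbf d,t)=\Big\|\frac t\sigma U\mathbf d+\frac{\mathbf f}{\sqrt n}\Big\|,\qquad \mathbf f=t(G\mathbf d)^+-(1-t)\mathbf e .$$
We bound $D$ from below for all unit vectors $\mathbf d$ and all $t\in[0,1]$.

First fix $(\mathbf d,t)$. For standard Gaussian variables $X,X'$ with correlation $Q\in[0,1]$, let
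$$\psi(Q)=\mathbb E\big[(tX^+-1+t)(tX'^+-1+t)\big].$$
Gaussian integration by parts gives
$$\psi'(Q)=t^2\,\mathbb P(X>0,X'>0)=t^2\Big(\frac14+\frac{\arcsin Q}{2\pi}\Big).$$
The expression in parentheses tends to $1/2>1/\sigma^2$ as $Q\to1$. Hence there are $h\in(0,1)$ and $\eta_0>0$, depending only on $\sigma$, such that
$$\psi(1)-\psi(h)\ge t^2\Big(\frac{1-h}{\sigma^2}+\eta_0\Big). \tag{21}$$

Let $k\in\{0,\dots,T-1\}$ be the largest index with $Q_k=\sum_{j\le k}d_j^2\le h$. Let $\bar{\mathbf f}$ be the conditional expectation of $\mathbf f$ given the first $k$ columns of $G$. Then
$$\mathbb E\|\mathbf f\|^2=n\psi(1),\qquad \mathbb E\|\bar{\mathbf f}\|^2=n\psi(Q_k)\le n\psi(h).$$

Let $P$ be the orthogonal projection onto the span of $\mathbf u_1,\dots,\mathbf u_{k+1}$. By Lemma 2.1, $P$ is determined by the first $k$ columns of $G$. Given these columns, the coordinates of $\mathbf f-\bar{\mathbf f}$ are independent and centered, with variance at most 1. Hence the conditional expectation of $\|P(\mathbf f-\bar{\mathbf f})\|^2$ is at most $T$.

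Let $\eta\in(0,\frac12)$ and $T\le\eta^2n$. We apply Gaussian concentration three times, the last time conditionally. With probability at least $1-3\exp(-\eta^2n/2)$,
$$\frac{\|\mathbf f\|}{\sqrt n}\ge\sqrt{\psi(1)}-2\eta,\qquad \frac{\|\bar{\mathbf f}\|}{\sqrt n}\le\sqrt{\psi(h)}+\eta,\qquad \frac{\|P(\mathbf f-\bar{\mathbf f})\|}{\sqrt n}\le2\eta .$$

Suppose that these inequalities hold and $D(\mathbf d,t)<\eta$. Since $\|U\mathbf d\|=1$ and $\|PU\mathbf d\|^2=Q_{k+1}>h$, we obtain
$$\sqrt{\psi(1)}\le\frac t\sigma+3\eta,\qquad \frac{t\sqrt h}\sigma\le\sqrt{\psi(h)}+4\eta . \tag{22}$$
It follows that $\psi(1)-\psi(h)\le t^2(1-h)/\sigma^2+23\eta$. By (21), $t^2\le23\eta/\eta_0$. On the other hand, $\sqrt{\psi(1)}\ge1-2t$, so (22) gives $t\ge1/3-\eta$. For a sufficiently small $\eta=\eta(\sigma)$, this is a contradiction. Thus $D(\mathbf d,t)\ge\eta$ with probability at least $1-3\exp(-\eta^2n/2)$.

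By (3), $\|G\|\le3\sqrt n$ except with probability $\exp(-n/2)$. In this case, $D$ is 5-Lipschitz in each of its two arguments. Take nets of mesh $\eta/20$ in the unit sphere and in $[0,1]$, with at most $(60/\eta)^{T+1}$ pairs in total. Then $D\ge\eta/2$ everywhere, except with probability
$$3(60/\eta)^{T+1}\exp(-\eta^2n/2)+\exp(-n/2).$$
For a sufficiently small $c<\eta/2$, we have $T\le\eta^2n$, and this probability is at most $\exp(-cn)$.

The last assertion follows from $\min\{x_i,s_i\}^2\le x_is_i$ for $x_i,s_i\ge0$. □

### 6.2 Solutions Exist Beyond the Threshold

The lower bound is not caused by the disappearance of solutions at $\sigma=\sqrt2$.

**Proposition 6.1** *If $0<\sigma\le1.47$ and $n$ is sufficiently large, then the LCP (1) has a solution with probability at least $1-\exp(-n/2000)$.*

*Proof* Let $\mathbf f(\boldsymbol\xi)=\boldsymbol\xi^+-\mathbf e$. By (2), any $\boldsymbol\xi$ with $\boldsymbol\xi=-Z\mathbf f(\boldsymbol\xi)$ gives the solution $(\boldsymbol\xi^+,-\boldsymbol\xi^-)$.

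Let $\Gamma=\sqrt{2\pi}/\sigma$, and let $\mathbf h(\boldsymbol\xi)$ be the projection of $\mathbf f(\boldsymbol\xi)$ onto the ball of radius $\Gamma\sqrt n$ about the origin. By Brouwer's theorem, $\Phi(\boldsymbol\xi)=\boldsymbol\xi+Z\mathbf h(\boldsymbol\xi)$ has a zero. It suffices to exclude zeros in
$$\Omega=\{\boldsymbol\xi:\|\mathbf f(\boldsymbol\xi)\|>\Gamma\sqrt n\}.$$

On $\Omega$, the vector $\Phi(\boldsymbol\xi)$ has distribution $N(\boldsymbol\xi,2\pi I)$, and $\Phi$ is smooth on each relatively open face of each orthant. Almost surely, such a field has no zeros on faces of dimension less than $n$, and no degenerate zeros in the open orthants [4, Propositions 6.5 and 6.11]. The Kac–Rice formula [4, Theorem 6.2] expresses the expected number $H$ of zeros in $\Omega$ as
$$H=\int_\Omega\mathbb E\big[|\det\Phi'(\boldsymbol\xi)|\ \big|\ \Phi(\boldsymbol\xi)=\mathbf 0\big]\,\phi(\boldsymbol\xi)\,d\boldsymbol\xi ,$$
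where $\phi$ is the density of $N(\mathbf 0,2\pi I)$.

Here $\Phi'=I+ZB$, where $B$ is the Jacobian of $\mathbf h$. We have $\|B\|\le1$, and the rank of $B$ is at most the number $m$ of positive coordinates of $\boldsymbol\xi$. The range of $B$ is orthogonal to $\mathbf h$. Thus $ZB$ is independent of $Z\mathbf h$, and the conditioning can be removed.

By rotational invariance, we may take $B$ to be diagonal. Distinct principal minors of $Z$ are uncorrelated, and a minor of order $k$ has second moment $k!(\sigma^2/n)^k$. Hence
$$\mathbb E\det(I+ZB)^2\le\sum_k\binom mk k!\Big(\frac{\sigma^2}n\Big)^k .$$
Under $\phi$, the variable $m$ is binomial with parameters $n$ and $1/2$. Since $\log(\sigma^2/2)\le0.0774$, the expectation of the last sum is at most
$$\sum_{k=0}^n\Big(\frac{\sigma^2}2\Big)^k\exp\Big(-\frac{k(k-1)}{2n}\Big)\le2(n+1)\exp(0.003\,n).$$

Under $\phi$, we also have $\mathbb E\|\mathbf f\|^2=(\pi-1)n$. Since $\Gamma-\sqrt{\pi-1}\ge0.241$, Gaussian concentration gives
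$$\int_\Omega\phi\le\exp\Big(-\frac{0.241^2\,n}{4\pi}\Big)\le\exp(-0.0046\,n).$$
By the Cauchy–Schwarz inequality, $H\le\sqrt{2(n+1)}\exp(-0.0008\,n)$. Markov's inequality completes the proof. □

## 7 Conclusion

We analyzed a greedy Ai–Zhang type IPA with inexact directions on the Gaussian model (1). For $\sigma<\sqrt2$, $\log(n/\varepsilon)\le n^{1/20}$ and a constant upper bound on $\mathbf v$, it needs $O(\log(n/\varepsilon))$ iterations with high probability. This holds for every suitable transforming function, and it includes the range $1<\sigma<\sqrt2$, where the matrix is not sufficient. In this model, the two phenomena observed in [15] can therefore be proved: the iteration number grows very slowly with the dimension, and the method succeeds without sufficiency.

At $\sigma=\sqrt2$, the number of products $M\mathbf y$ needed for polynomially small $\varepsilon$ jumps from polylogarithmic to linear in $n$. Theorem 6.1 does not cover methods that factorize the Newton systems or multiply by $M^T$, and we do not know whether such methods are efficient above the threshold.

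Other open questions are whether the bound $O(\log(n/\varepsilon))$ holds without the upper bound on $\mathbf v$, and whether the random perturbation in Corollary 5.1 can be removed. It would also be interesting to treat symmetric random matrices, for which Lemma 2.1 does not hold in its present form.
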